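# EXACT CONDITIONS FOR $r^{\text{th}}$-MEAN CONVERGENCE IN ADAPTIVE FILTERING WITH GAUSSIAN AND LINEAR DATA

Claude

*Autonomous unpublished manuscript*

We study the decreasing-gain LMS algorithm without resetting. The data are zero-mean and stationary, with nonsingular regressor covariance, and are either Gaussian or linear processes whose innovations have all moments. For Gaussian data of arbitrary dependence and $0<\alpha\le1$, we give a necessary and sufficient covariance condition for convergence in every mean under all gains between multiples of $k^{-1}$ and $k^{-\alpha}$. For gains $\mu k^{-\alpha}$ and Gaussian or sub-Gaussian linear data, the critical value of $\alpha$ is one minus the Hölder exponent of the spectral distribution of the regressors. Above it, all error moments tend to zero. Below it, for almost every $\mu$ and generic initial values, each moment grows faster than exponentially along a subsequence. With Gaussian data, the gains $\mu/k$ give convergence in every mean for all $\mu$ exactly when the regressors are ergodic. For regular causal filters we find the exact tail condition on the innovations. Rates of convergence are obtained for the gains $\mu k^{-\alpha}$, $\alpha<1$.

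KEY WORDS: Adaptive filtering, $r^{\text{th}}$-mean convergence, long memory, moment explosion

## 1 INTRODUCTION

Given stationary regressors $X_k\in\mathbb R^d$ and responses $y_k\in\mathbb R$, the LMS algorithm

$$h_{k+1}=h_k+\mu_k(b_k-A_kh_k),\qquad A_k=X_kX_k^T,\quad b_k=X_ky_k,\tag{1}$$

estimates $h_*=[EA_1]^{-1}Eb_1$. A step with $\mu_k|X_k|^2>2$ can enlarge the error. If the gains decay polynomially and the data have all moments, almost every path has only finitely many such steps. Rare runs of them may nevertheless dominate $E|h_k-h_*|^r$. Resetting the estimate, as in Gerencsér [6], removes this difficulty. We ask when resetting is unnecessary.

Several sufficient conditions are known. Eweda and Macchi [4] treated data of finite memory, and Watanabe [14] treated $\phi$- and $\psi$-mixing data. Kouritzin [9] replaced mixing by moment bounds on partial sums and obtained the rate $\mu_k^{1/2}$ for $\mu_k=k^{-\alpha}$, $\alpha<1$. His hypotheses include an exponential moment of $|X_1|^{2(1+\epsilon)/\alpha}$, which no Gaussian regressor has. Guo, Ljung and Wang [8] proved constant-gain stability for unbounded regressors produced by summable filters. Durmus et al. [3] treated decreasing gains for Markov data under a super-Lyapunov drift condition and a growth restriction.

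Under long memory, Kouritzin and Sadeghi [10] obtained almost sure rates, and Chandak et al. [2] obtained mean-square bounds when the memory lies in an additive noise. In the other direction, Li and Wu [12] gave constant-gain examples, one of them autoregressive, in which the data have all moments and the stationary error has none. To our knowledge, no earlier result gives necessary and sufficient conditions for moment convergence of (1) with decreasing gains and unbounded dependent regressors.

We give such conditions for Gaussian data and for a class of linear processes, and they reveal a phase transition. Feed a tapped delay line with fractional Gaussian noise of Hurst index $H>1/2$, let the regression error be independent Gaussian white noise, and take $\mu_k=\mu k^{-\alpha}$ with $0<\alpha<1$. Then $h_k\to h_*$ almost surely for every $\alpha$. If $\alpha>2H-1$, the $r^{\text{th}}$ moment of the error has the classical order $\mu_k^{r/2}$. If $\alpha<2H-1$, every moment is unbounded for generic $h_1$.

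Three devices are taken from [9]: a product that bounds all expansion, blocks of unit total gain, and an auxiliary linearized recursion. We show that the algorithm is stable once this product is divided out, and then bound the moments of the product. The converse results come from the determinant of the transition matrix, averaged over $\mu$ and estimated by a change of measure.

Section 2 contains the results and three examples. Section 3 proves the results, using lemmas from Section 4 and moment bounds from Section 5.

## 2 MAIN RESULTS

Fix $0<\alpha\le1$. The initial value $h_1$ is non-random. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. Throughout, Condition 1 and one of Conditions 2 and 2′ hold.

**(1)** $\{(X_k,y_k),\,k\in\mathbb Z\}$ is stationary with mean zero, and $A_*=EA_1$ has least eigenvalue $\lambda_*>0$.

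**(2)** *Gaussian data.* The process $\{(X_k,y_k)\}$ is Gaussian.

**(2′)** *Linear data.* $(X_k,y_k)=\sum_i\sum_{j\in\mathbb Z}d^i_{k-j}\xi^i_j$ with square-summable vector coefficients. There are finitely many independent *sources* $\{\xi^i_j\}_j$, each i.i.d. with mean zero, variance one and all moments finite. The data are *sub-Gaussian linear* if also $E\exp(t(\xi^i_1)^2)<\infty$ for some $t>0$ and all $i$.

We label the definitions for later reference.

**(A)** Gains are *admissible* if $c/k\le\mu_k\le Ck^{-\alpha}$ for some $c,C>0$. *Power gains* are $\mu_k=\mu k^{-\alpha}$ with $\mu>0$.

**(B)** The algorithm *converges in every mean* if $E|h_n-h_*|^r\to0$ for all $r>0$ and all $h_1$. *Generic* $h_1$ means every $h_1$ outside a proper affine subspace, which may depend on $r$ and the gains.

**(C)** With $\nu_l$ the spectral measure of the coordinate $X^{(l)}$, and $I$ ranging over closed arcs,
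$$\omega_n=\max_l\max_{|I|=1/n}\nu_l(I),\qquad \epsilon_n=n^{1-\alpha}\omega_n .$$
Thus $\omega_n\to0$ exactly when no $\nu_l$ has an atom. This always holds for linear data.

**(D)** For a real sequence $Y=\{Y_k\}_{k\ge1}$, let $\Delta_s(Y)$ be the supremum of $\|\sum_{k\in S}\pm Y_k\|_2$ over all signs and all sets with $|S|\le s$. Put
$$\Delta_s=\max_l\Delta_s(\{k^{-\alpha/2}X_k^{(l)}\}),\qquad\kappa=\limsup_{s\to\infty}\Delta_s^2/s .$$

*Remark 1* By Lemma 9, $\kappa=0$ implies $\epsilon_n\to0$. Conversely, $\kappa=0$ if $\epsilon_n\log n\to0$, or if $\alpha=1$ and $\omega_n\to0$, or if $\alpha<1$ and $EX_0X_k^T=o(k^{\alpha-1})$.

**Proposition 2** *For Gaussian data the following are equivalent.*

(i) $\kappa=0$.

(ii) *The algorithm converges in every mean for all admissible gains.*

(iii) *There is an $r>0$ such that $\sup_nE|h_n|^r<\infty$ for all admissible gains and all $h_1$.*

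**Proposition 3** *Consider power gains.*

(a) *Let the data be Gaussian or sub-Gaussian linear, with $\omega_n\to0$. There is a $c_0>0$, depending only on $d$ and the source laws, such that $E|h_n-h_*|^r\to0$ for all $h_1$ whenever $r\mu\kappa<c_0$.*

(b) *If $\limsup\epsilon_n>0$, then for each $r>0$ there is a $\mu$ such that $\limsup n^{-1}\log E|h_n|^r>0$ for generic $h_1$.*

(c) *If $\limsup\epsilon_n=\infty$, then for almost every $\mu$, and for every $\mu$ when the data are Gaussian,*
$$\limsup_{n\to\infty} n^{-1}\log E|h_n|^r=\infty\quad\text{for all $r>0$ and generic $h_1$.}\tag{2}$$

Let $\beta=\liminf\log(1/\omega_n)/\log n$. This is the uniform Hölder exponent of the spectral distribution functions. Proposition 3 and Remark 1 give the following at once.

**Corollary 4** *Consider power gains and Gaussian or sub-Gaussian linear data. If $\alpha>1-\beta$, the algorithm converges in every mean for all $\mu$. If $\alpha<1-\beta$, the conclusion of Proposition 3(c) holds. If $\alpha=1$, it converges in every mean for all $\mu$ if and only if no $\nu_l$ has an atom.*

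For Gaussian regressors the absence of atoms is equivalent to ergodicity [13].

To treat heavier tails we need one more condition.

**(3)** *Regular causal filter.* The data are linear, and $X_k=\sum_{j\ge1}c_j\xi_{k+1-j}$ for one of the sources $\xi$. There are $\bar c_j\ge|c_j|$, $\sigma>1-\alpha/2$ and $\delta\in(0,1)$ such that $j^\sigma\bar c_j$ is non-increasing and, for every $n$, at least $\delta n$ indices $j\le n$ satisfy $|c_j|\ge\delta\bar c_j$.

**(E)** Under Condition 3, put $a_j=j^{-\alpha/2}\bar c_j$ and $\Psi(x)=\sum_{j\ge1}\log(1+a_j|x|)$.

**Proposition 5** *Assume Condition 3 and consider power gains. The algorithm converges in every mean for all $\mu$ if and only if*
$$E\exp\{t\Psi(\xi_1)\}<\infty\quad\text{for all }t>0.\tag{3}$$
*If this expectation is infinite for all $t>0$, then $\sup_nE|h_n|^r=\infty$ for almost every $\mu$, all $r>0$ and generic $h_1$.*

**(F)** Let $e_k=y_k-X_k^Th_*$ and $z_k=X_ke_k$, so that $Ez_k=0$. Let $\nu_z$ be the sum of the spectral measures of the coordinates of $z$, and put
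$$\rho_n^2=\int_{-\pi}^{\pi}\frac{\mu_n^2}{\mu_n^2+\lambda^2}\,\nu_z(d\lambda).$$

**Proposition 6** *Consider power gains with $\alpha<1$. Suppose $\omega_n\to0$ and $\nu_z\ne0$.*

(a) *The ratio $|h_n-h_*|/\rho_n$ is bounded in probability, and is almost surely $o(n^\varepsilon)$ for every $\varepsilon>0$.*

(b) *Suppose also that the data are Gaussian or sub-Gaussian linear with $\kappa=0$, or that Condition 3 and the tail condition (3) hold. Then $\|h_n-h_*\|_r=O(\rho_n)$ for every $r\ge1$. If moreover $\int\lambda^{-2}\nu_z(d\lambda)=\infty$, then $\|h_n-h_*\|_r\asymp\rho_n$ as $n\to\infty$.*

*Remark 7* Proposition 2 decides every Gaussian case for the class of admissible gains. For power gains alone, we do not decide the Gaussian cases in which $\epsilon_n\to0$ and $\kappa>0$. These can occur only if $\alpha=1-\beta<1$ and $\epsilon_n\log n\not\to0$.

In the examples the gains are power gains and $X_k=(x_k,\dots,x_{k-d+1})^T$.

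*Example 1* Let the data be Gaussian with $Ex_0x_k\sim ck^{2H-2}$, $c>0$, $1/2<H<1$. Applying Lemma 8(i) to $x_1+\dots+x_n$ gives $\epsilon_n\ge c'n^{2H-1-\alpha}$. Hence (2) holds for $\alpha<2H-1$, while Remark 1 gives convergence in every mean for $\alpha>2H-1$. At $\alpha=2H-1$, Lemma 9 gives $\kappa<\infty$, so each given moment converges for small $\mu$ and diverges for some larger $\mu$. If $e$ is nonzero white noise independent of $x$, then $z$ is white and $\rho_n\asymp\mu_n^{1/2}$. Proposition 6 then gives the remaining claims of the introduction.

*Example 2* Let the data be linear with $x_k=\sum_{j\ge1}\varphi_j\xi_{k+1-j}$, $\varphi_1\ne0$ and $\varphi_j\sim cj^{-\sigma}$, where $c\neq0$ and $\sigma>1/2$. If $2\sigma+\alpha\le2$, then $Ex_0x_k\sim c'k^{1-2\sigma}$ and Proposition 3(b) applies. Otherwise Condition 3 holds, with $\Psi(x)\asymp|x|^{2/(2\sigma+\alpha)}$ at infinity. So convergence in every mean for all $\mu$ is equivalent to
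$$2\sigma+\alpha>2\quad\text{and}\quad E\exp\{t|\xi_1|^{2/(2\sigma+\alpha)}\}<\infty\ \text{ for all }t>0.$$
If $-\log P(|\xi_1|>x)\asymp x^q$, this reads $2\sigma+\alpha>2\max(1,1/q)$.

*Example 3* Let the data be linear and let $x$ be a causal ARMA process with infinite impulse response, indexed so that $c_1\ne0$. Then $c_j=j^m\varrho^j(T(j)+o(1))$, where $0<\varrho<1$ and $T$ is a nonzero trigonometric sum. Since $|T|$ is bounded below on a set of positive lower density, Condition 3 holds with $\sigma=1$ and $\bar c_j=Cj^{-1}\sup_{i\ge j}i^{m+1}\varrho^i$. The criterion becomes $E\exp\{t\log^2(1+|\xi_1|)\}<\infty$ for all $t$. Centred lognormal innovations just fail it.

## 3 PROOF OF PROPOSITIONS 2, 3, 5 AND 6

Constants $c,C$ may change from line to line and never depend on time indices.

**(G)** Put $t_n=\sum_{k<n}\mu_k$, $\bar A_k=A_k-A_*$ and $\Phi_{j,n}=(I-\mu_{n-1}A_{n-1})\cdots(I-\mu_jA_j)$. Define $\bar\Phi_{j,n}$ likewise with $A_*$. Since $\mu_k\to0$, we have $\|\bar\Phi_{j,n}\|\le Ce^{-\lambda_*(t_n-t_j)}$.

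**(H)** Put $\Pi=\prod_{k\ge1}\max(1,\mu_k|X_k|^2)$. It is finite almost surely by the Borel–Cantelli lemma, and its $k^{\text{th}}$ factor bounds $\|I-\mu_kA_k\|$.

**(I)** Put $g_n=h_n-h_*$, $u_1=0$, $u_{n+1}=(I-\mu_nA_*)u_n+\mu_nz_n$ and $w_n=g_n-u_n$.

**(J)** *Case I* means power gains and $\omega_n\to0$. *Case II* means Gaussian data, admissible gains and $\epsilon_n\to0$.

We begin with two reductions. By (1),
$$w_{n+1}=(I-\mu_nA_n)w_n-\mu_n\bar A_nu_n=(I-\mu_nA_*)w_n-\mu_n\bar A_ng_n.\tag{4}$$
Iterate the first form and apply Hölder's inequality with Lemmas 10 and 13. In Cases I and II this gives, for all $p,q\ge2$,
$$\|g_n/\Pi\|_p\le C\Big[\|u_n\|_2+(1+t_n)^{-q}+\sum_{j<n}\mu_j(1+t_n-t_j)^{-q}\|u_j\|_2\Big].\tag{5}$$
The weights in the sum total at most one, and each tends to zero as $n\to\infty$. By Lemma 11 the right side tends to zero. Hence, in Cases I and II,
$$E\Pi^p<\infty\quad\Longrightarrow\quad E|g_n|^r\to0\ \text{ for all }0<r<p.\tag{6}$$

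Next, for gains $\mu_k=\mu\gamma_k$ put
$$D_n(\mu)=\det\Phi_{1,n+1}=\prod_{k\le n}(1-\mu\gamma_k|X_k|^2).$$
Differences of solutions of (1) are propagated by $\Phi$. If $h^0,\dots,h^d$ are solutions with affinely independent initial values, Hadamard's and Hölder's inequalities give
$$E|D_n(\mu)|^{r/d}\le C\max_iE|h^i_{n+1}|^r.\tag{7}$$
It therefore suffices to prove each divergence statement for $D_n$.

We also use the following fact without further comment. A measurable function of $\mu$ that is finite on a set of finite measure is bounded on subsets of nearly the same measure.

*Proof of Proposition 3* (a) We have
$$\log\Pi\le2\sum_{l=1}^d\sum_k\log^+\big|\sqrt{d\mu_k}\,X_k^{(l)}\big|.$$
Let $K$ be a common domination constant for the sources, as defined in Section 5, with $K=1$ for Gaussian data. By Hölder's inequality and Lemma 14, $E\Pi^p<\infty$ if $2pd^2K^2\mu\kappa<1$. Now apply (6), with $c_0=(2d^2K^2)^{-1}$.

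(b), (c) Fix $n$ and take $U$ from Lemma 8(ii). We construct a law $Q\ll P$ such that
$$H(Q|P)\le n,\qquad v_k:=E_QX_k=\tau\sqrt n\,E[X_kU],\qquad E_Q|X_k-v_k|^2\le C.\tag{8}$$
Here $H(Q|P)$ is relative entropy and $\tau>0$ does not depend on $n$. For Gaussian data take $\tau=1$ and a density proportional to $e^{\sqrt nU}$.

For linear data, write $U=\sum U^i_j\xi^i_j$ and put
$$\psi_i(x)=(\operatorname{sgn}x-E\operatorname{sgn}\xi^i_1)/E|\xi^i_1|.$$
Choose $\tau$ with $\tau\sup|\psi_i|\le1/2$ for all $i$, and set
$$dQ/dP=\prod_{i,j}\big(1+\tau\sqrt n\,U^i_j\psi_i(\xi^i_j)\big).$$
Since $|U^i_j|\le n^{-1/2}$, the factors lie in $[1/2,3/2]$. The partial products form a martingale with second moments at most $e^n$, so $Q$ exists and $H(Q|P)\le n$. Under $Q$ the $\xi^i_j$ are independent, with means $\tau\sqrt nU^i_j$ and second moments at most $3/2$. This proves (8).

Since $\log^+$ is 1-Lipschitz,
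$$E_Q\log^+(M\gamma_k|X_k|^2)\ge\log^+(M\gamma_k|v_k|^2)-C\sqrt{M\gamma_k}.\tag{9}$$
With $\gamma_k=k^{-\alpha}$, at least half of the indices $k\le n$ have $\gamma_k|v_k|^2\ge\tau^2\epsilon_n/4$. So for $\mathcal B\subset[M,2M]$ with $|\mathcal B|\ge\eta M$, Lemma 12 yields
$$\frac1n\log\Big(\frac1{|\mathcal B|}\int_{\mathcal B}E|D_n(\mu)|^rd\mu\Big)\ge\frac r2\log^+\frac{M\tau^2\epsilon_n}4-\frac{36r}\eta-1-o(1).$$

Suppose $\limsup n^{-1}\log E|D_n(\mu)|^r<b$ on a subset of $[M,2M]$ of measure greater than $\eta M$. Then $E|D_n|^r\le Ce^{bn}$ uniformly on some such $\mathcal B$, and therefore
$$\tfrac r2\log^+\big(\tfrac14M\tau^2\limsup\epsilon_n\big)\le b+1+36r/\eta .$$
In case (b) this is false for $b=1$, $\eta=1/2$ and large $M$. In case (c) it is false for all $b,\eta,M$. This gives (2) for almost every $\mu$, first for rational $r$ and then, by Jensen's inequality, for all $r$.

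For Gaussian data, $(X_1,\dots,X_n)$ is a linear image of a standard normal vector in $\mathbb R^{nd}$. For $0<t<1$, the density of $N(0,tI)$ relative to $N(0,I)$ is at most $t^{-nd/2}$. Hence
$$E|D_n(t\mu)|^r\le t^{-nd/2}E|D_n(\mu)|^r,$$
and superexponential growth passes from $t\mu$ to $\mu$. It thus holds for every $\mu$. □

*Proof of Proposition 2* If $\kappa=0$, Case II holds by Lemma 9. The product $\Pi$ is at most the corresponding product for some power gains, so it has all moments by the preceding proof. Thus (6) gives (ii). Clearly (ii) implies (iii).

Now let $\kappa>0$ and fix $r>0$. We find admissible gains for which $E|D_n|^r$ is unbounded. By the proof of Proposition 3(b) we may assume $\epsilon_n\to0$. Lemma 9 then forces $\alpha<1$.

There are $\kappa'>0$ and infinitely many $s$ such that, with $m=\lfloor s/64\rfloor$,
$$\Delta_s^2\ge\kappa's,\qquad\Delta_m\le\Delta_s/4 .$$
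Indeed, use a sequence attaining the upper limit if $\kappa<\infty$, and record values of $\Delta_s^2/s$ otherwise. Retain only large $s$, so sparse that the intervals $J_s=[\sqrt s,s^{2/\alpha}]$ are disjoint.

By (14) below, some signed sum of $k^{-\alpha/2}X^{(l)}_k$ over a set $S\subset J_s$, $|S|\le s$, has norm at least $3\Delta_s/4$. Let $U$ be this sum divided by its norm. The numbers $k^{-\alpha/2}|EX_k^{(l)}U|$, $k\in S$, total at least $3\Delta_s/4$. Any $m$ or fewer of them total at most $\Delta_m\le\Delta_s/4$. Hence there is a set $T_s\subset S$ of $m$ indices on which they are at least $\Delta_s/(2s)$.

Put $\gamma_k=k^{-\alpha}$ on $\bigcup_sT_s$ and $\gamma_k=1/k$ elsewhere. All gains $\mu\gamma_k$ are admissible. For one of our values of $s$, let $n=\lfloor s^{2/\alpha}\rfloor$ and let $dQ/dP$ be proportional to $e^{\sqrt sU}$. Then $H(Q|P)=s/2$, the means are $v_k=\sqrt s\,EX_kU$, and $\gamma_k|v_k|^2\ge\kappa'/4$ on $T_s$.

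Lemma 8(i) and duality give $\sum_{2^j\le k<2^{j+1}}|v_k|^2/k\le Cs\,\omega_{2^j}\le Cs2^{-j(1-\alpha)}$. Thus, for fixed $M$,
$$\sum_{k\le n,\ k\notin T_s}E_Q\min(1,M\gamma_k|X_k|^2)\le\sqrt s+M\sum_{k\in J_s}\frac{|v_k|^2+C}k=o(s).$$
By (9), the lower bound in Lemma 12, with $\eta=1/2$, is at least
$$rm\big(\log(M\kappa'/4)-72\big)-s/2-o(s).$$
For large $M$ this tends to infinity. So $\sup_nE|D_n(\mu)|^r=\infty$ for some $\mu\in[M,2M]$, and (iii) fails by (7). □

*Proof of Proposition 5* By concavity, multiplying the argument of $\Psi$ by a constant changes $\Psi$ by at most a constant factor.

*Sufficiency.* By (6) it is enough to show that $\Pi$ has all moments. Decreasing $\sigma$ if necessary, assume $\sigma<1$, and choose $0<4\tau<2\sigma+\alpha-2$. Put
$$K_j=(1+|j|)^\tau,\qquad\xi_j''=\xi_j1_{\{|\xi_j|>K_j\}},\qquad\xi_j'=\xi_j-\xi_j''+E\xi_j''.$$
Then $\xi'_j$ is centred, $|\xi_j'|\le2K_j$ and $\sum_jE|\xi_j''|<\infty$. Correspondingly $X_k=X_k'+X_k''-EX_k''$, and
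$$\log^+|\sqrt{\mu_k}X_k|\le\log^+|2\sqrt{\mu_k}X_k'|+\log^+|2\sqrt{\mu_k}EX_k''|+\log(1+\sqrt{\mu_k}|X_k''|).\tag{10}$$
We show that each term on the right, summed over $k$, has all exponential moments. The second gives a finite constant, since $EX_k''$ is bounded.

For the first term, replace each $\xi'_j$ by an independent $N(0,36K_j^2)$ variable. A coordinate $\tilde Y_k$ of the resulting version of $\sqrt{\mu_k}X_k'$ satisfies, for $k\le l$,
$$|E\tilde Y_k\tilde Y_l|\le C(kl)^{-\alpha/2}\sum_{i\ge1}(ki)^{2\tau}i^{-\sigma}(i+l-k)^{-\sigma}\le C(kl)^{\tau-\alpha/2}(1+l-k)^{1+2\tau-2\sigma}.$$
Lemma 9(iii) gives $\Delta_s(\tilde Y)^2\le Cs^{3+4\tau-\alpha-2\sigma}=o(s)$. Lemma 14 therefore applies, for every $q$, to any constant multiple of each coordinate.

For the third term, subadditivity of $\log(1+x)$ and monotonicity of $\bar c_j$ and $\mu_k$ give
$$\sum_k\log(1+\sqrt{\mu_k}|X_k''|)\le\sum_j\sum_{k\ge\max(j,1)}\log(1+\sqrt{\mu_k}\,\bar c_{k+1-j}|\xi_j''|)\le C\sum_j\Psi(\xi_j'').$$
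By independence, the Cauchy–Schwarz inequality and (3),
$$E\exp\Big\{p\sum_j\Psi(\xi_j'')\Big\}\le\prod_j\Big(1+\|e^{p\Psi(\xi_1)}\|_2\,P(|\xi_1|>K_j)^{1/2}\Big)<\infty.$$

*Necessity.* Let $\mathcal B\subset[M,2M]$ have positive measure. We claim that there is a $c>0$, independent of $r$, such that
$$\sup_{\mu\in\mathcal B}\sup_nE|D_n(\mu)|^r<\infty\quad\Longrightarrow\quad Ee^{cr\Psi(\xi_1)}<\infty.\tag{11}$$
The vector $X_k-c_k\xi_1$ is independent of $\xi_1$ and has bounded variance. Apply Lemma 12 to the conditional law given $\xi_1$, with no change of measure, and use (9). Writing $x=\sqrt M|\xi_1|$, we obtain
$$\frac1{|\mathcal B|}\int_{\mathcal B}E\big[|D_n|^r\mid\xi_1\big]d\mu\ge\exp\Big\{r\Big[2\sum_{k\le n}\log^+(k^{-\alpha/2}|c_k|x)-C_1n\Big]\Big\},\tag{12}$$
where $C_1$ does not depend on $r$.

Choose $K\ge e/\delta$ with $\delta\log K\ge2\delta\log(1/\delta)+C_1$. Put
$$N=\#\{k:a_kx\ge K\},\qquad B=\sum_{k\le N}\log(a_kx)\ge N\log K.$$
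The terms $\log(\delta a_kx)$, $k\le N$, are positive and non-increasing. Summation by parts and Condition 3 give
$$\sum_{k\le N}\log^+(k^{-\alpha/2}|c_k|x)\ge\delta\sum_{k\le N}\log(\delta a_kx).$$
So the bracket in (12) is at least $\delta B$ on $\{N=n\}$, and $E[e^{r\delta B};N=n]$ is bounded in $n$. As $B\ge N$, summing over $n$ gives $Ee^{r\delta B/2}<\infty$. Finally, $k^{\sigma+\alpha/2}a_k$ is non-increasing and $\sigma+\alpha/2>1$, so
$$\Psi(x)\le2B+x\sum_{k>N}a_k\le2B+CK(N+1)\le C(B+1).$$
This proves (11), and with it the last assertion of the proposition.

If the algorithm converges in every mean for all $\mu$, use (7) to choose, for each integer $r\ge1$, a subset of $[1,2]$ of measure at least $1-2^{-r-1}$ on which $E|D_n|^r$ is uniformly bounded. Applying (11) to their intersection gives (3). □

*Proof of Proposition 6* We have $\rho_n\ge c\mu_n$. Since $1+t_n\asymp n^{1-\alpha}$, for $j\le n$,
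$$1\le\rho_j/\rho_n\le\mu_j/\mu_n\le C(1+t_n-t_j)^{\alpha/(1-\alpha)}.\tag{13}$$
Lemma 11 and (5), with $q$ large, give $\|g_n/\Pi\|_p\le C\rho_n$ for every $p$. Markov's inequality and the Borel–Cantelli lemma prove (a). Under the hypotheses of (b), $\Pi$ has all moments, so $\|g_n\|_p\le C\rho_n$.

For the lower bound, fix $n$ and put $F_j=\mu_j\bar\Phi_{j+1,n}$ and $f_j=\mu_je^{-\lambda_*(t_n-t_j)}$. By (4),
$$w_n=\bar\Phi_{1,n}g_1-\sum_{j<n}F_j\bar A_jg_j.$$
Moreover $\|F_j\|\le Cf_j$, $\|F_{j+1}-F_j\|\le C\mu_jf_j$ and $\|g_{j+1}-g_j\|_p\le C\mu_j$.

Fix $L$. Starting from the right, divide the indices $j<n$ with $L\mu_j\le1$ into runs of length $L$. The indices left over are bounded in terms of $L$. Together with the initial term they contribute at most $C_Le^{-\lambda_*t_n}$.

In each run, replace $F_j$ and $g_j$ by their values at the last index. The total error in $L^r$ is at most $C_L\sum_jf_j\mu_j$. By Lemmas 8(i) and 13, the sum of $\bar A_j$ over a run has $L^{2r}$ norm at most $CL\sqrt{\omega_L}$. Within a run, the last value of $f_j\rho_j$ is at most $e^{\lambda_*}$ times any other. Using (13), we get
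$$\|w_n\|_r\le C\sqrt{\omega_L}\sum_jf_j\rho_j+C_L\mu_n\le C\sqrt{\omega_L}\,\rho_n+C_L\mu_n,$$
with $C$ independent of $L$.

If $\int\lambda^{-2}d\nu_z=\infty$, then $\mu_n=o(\rho_n)$, and so $\|w_n\|_r=o(\rho_n)$. Lemmas 11 and 13 give $\|u_n\|_r\asymp\rho_n$, by interpolation when $r<2$. □

## 4 SUBSIDIARY RESULTS AND THEIR PROOFS

**Lemma 8** (i) *The covariance matrix of $(X_1,\dots,X_n)$ has norm at most $Cn\omega_n$.*

(ii) *For each $n$ there are an index $l$ and a real $U$ in the closed linear span of $X^{(l)}$ such that $EU^2\le1$ and $|EX_k^{(l)}U|\ge\sqrt{\omega_n}/2$ for at least $n/2$ indices $1\le k\le n$. For linear data, $U=\sum U^i_j\xi^i_j$ with $|U^i_j|\le n^{-1/2}$.*

*Proof* (i) We use Gallagher's argument [5]. Let $p(\lambda)=\sum_{k\le n}p_ke^{\mathrm ik\lambda}$, and cut the circle into $\lceil2\pi n\rceil$ equal arcs $J$. On each,
$$\sup_J|p|^2\le|J|^{-1}\int_J|p|^2+2\int_J|pp'|.$$
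Summing and using Parseval's identity gives $\int|p|^2d\nu_l\le Cn\omega_n\sum|p_k|^2$. Now add the $d$ coordinates.

(ii) Choose $l$ and $I$ with $|I|=1/n$ and $\nu_l(I)=\omega_n$. Let $V$ be the increment over $I$ of the spectral process of $X^{(l)}$. Then $E|V|^2=\omega_n$, and for $1\le k\le n$,
$$|EX_k^{(l)}\bar V|=\Big|\int_Ie^{\mathrm ik\lambda}d\nu_l\Big|\ge\omega_n\cos(1/2).$$
So either the real or the imaginary part of $V/\sqrt{\omega_n}$ serves as $U$.

For linear data, let $\hat d^i$ be the transfer function from source $i$ to $X^{(l)}$. The coefficient of $\xi^i_j$ in $V$ is $(2\pi)^{-1}\int_Ie^{-\mathrm ij\lambda}\hat d^i(\lambda)d\lambda$. By the Cauchy–Schwarz inequality its modulus is at most $(\omega_n/n)^{1/2}$. □

**Lemma 9** (i) $\epsilon_n\le16\Delta_n^2/n$.

(ii) *$\kappa=0$ if $\epsilon_n\log n\to0$, or if $\alpha=1$ and $\omega_n\to0$.*

(iii) *If $|EY_kY_l|\le(kl)^{-a/2}\chi(|k-l|)$, with $0<a<1$ and $\chi$ non-increasing, then*
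$$\Delta_s(Y)^2\le\frac{2s^{1-a}}{1-a}\sum_{0\le i<s}\chi(i).$$
*In particular, for $\alpha<1$, $\kappa$ is finite if $EX_0X_k^T=O(k^{\alpha-1})$ and zero if $EX_0X_k^T=o(k^{\alpha-1})$.*

*Proof* (i) With $U$ from Lemma 8(ii),
$$\Delta_n\ge\sum_{k\le n}k^{-\alpha/2}|EX_k^{(l)}U|\ge n^{1-\alpha/2}\sqrt{\omega_n}/4.$$

(ii) Let $|S|\le s$. The indices outside $J_s=[\sqrt s,s^{2/\alpha}]$ contribute to the norm of a signed sum at most
$$C\sum_{k\in S\setminus J_s}k^{-\alpha/2}\le Cs^{1/2-\alpha/4}+C=o(\sqrt s).\tag{14}$$
By Lemma 8(i), the $s_j$ indices of $S$ in $[2^j,2^{j+1})$ contribute at most $C(\epsilon_{2^j}s_j)^{1/2}$. Only $O(\log s)$ such intervals meet $J_s$. If $\epsilon_n\log n\to0$, their values $\epsilon_{2^j}$ total $o(1)$, and the Cauchy–Schwarz inequality gives $\Delta_s=o(\sqrt s)$.

If $\alpha=1$, splitting at $Ks$ gives
$$\Delta_s\le C\sqrt{s/K}+C\sum_{2^j\le Ks}(\omega_{2^j}2^j)^{1/2}.$$
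When $\omega_n\to0$, the last sum is $o(\sqrt s)$ for each $K$.

(iii) List $S$ as $k_1<k_2<\cdots$. Then $k_i\ge i$ and $|k_i-k_j|\ge|i-j|$. So the second moment of a signed sum is at most $\sum_{i,j\le s}\frac12(i^{-a}+j^{-a})\chi(|i-j|)$. □

For the next two lemmas, put $n_1=1$ and let $I_i=[n_i,n_{i+1})$ be the shortest block of integers starting at $n_i$ whose gains total at least one. Admissibility gives
$$1\le\sum_{k\in I_i}\mu_k\le C,\qquad i\le n_i<n_{i+1}\le Cn_i.$$
Let $L_i=|I_i|$, and let $\theta_i$ be the norm of the covariance matrix of $(\sqrt{\mu_k}X_k)_{k\in I_i}$. In Case I, $\mu_k\asymp1/L_i$ on $I_i$ and $L_i\ge ci^\alpha$, so Lemma 8(i) gives $\theta_i\le C\omega_{L_i}$. In Case II it gives $\theta_i\le C\epsilon_{n_{i+1}}$. Thus $\theta_i\to0$ in both cases.

**Lemma 10** *In Cases I and II, for all $p,q\ge1$ and $j\le n$,*
$$\|\Phi_{j,n}/\Pi\|_p\le C_{p,q}(1+t_n-t_j)^{-q}.$$

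*Proof* Put $G_i=\sum_{k\in I_i}\mu_kA_k$. We first show that, for every $p$ and uniformly over unit vectors $v$,
$$P(v^TG_iv\le x)\le C_p(x+1/i)^p,\qquad x>0.\tag{15}$$

For Gaussian data, $v^TG_iv=\sum_j\vartheta_jN_j^2$ with independent standard normal $N_j$, where $\sum\vartheta_j\ge\lambda_*$ and $0\le\vartheta_j\le\theta_i$. Once $\theta_i\le\lambda_*/(2p)$, Markov's inequality and concavity of the logarithm give
$$P(v^TG_iv\le x)\le e\prod_j(1+2\vartheta_j/x)^{-1/2}\le e\big(1+\lambda_*/(px)\big)^{-p}.$$
The finitely many other values of $i$ are absorbed in $C_p$.

For linear data we are in Case I. Let $f_v$ be the spectral density of $v^TX$ relative to $d\lambda/2\pi$. It has mean at least $\lambda_*$, and all the $f_v$ are dominated by the sum of the coordinate densities. Choose $K$ so that $\min(f_v,K)$ has mean at least $\lambda_*/2$ for all $v$.

In principal components, $\sum_{k\in I_i}(v^TX_k)^2=\sum_j\vartheta_j\eta_j^2$, where the $\eta_j$ are orthonormal and the $\vartheta_j$ are the eigenvalues of the Toeplitz matrix of $f_v$. This matrix dominates that of $\min(f_v,K)$, whose eigenvalues are at most $K$. Hence $Z=\sum_j\min(\vartheta_j,K)\eta_j^2$ has mean at least $L_i\lambda_*/2$. Lemma 13 gives $\|Z-EZ\|_p\le C\sqrt{L_i}$. Since $v^TG_iv\ge cZ/L_i$, there is a $c'>0$ with $P(v^TG_iv\le c')\le C_pL_i^{-p/2}$ for all $p$. This proves (15).

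For $i\ge m$, call block $i$ *$m$-good* if
$$\max_{k\in I_i}\mu_k|X_k|^2\le1,\qquad\operatorname{tr}G_i\le m^{1/8},\qquad\lambda_{\min}(G_i)\ge m^{-1/4}.$$
The probability of failure is at most $C_pm^{-p}$ for every $p$. For the first requirement use $\sum_{I_i}E(\mu_k|X_k|^2)^{p+1}\le Ci^{-\alpha p}$, and for the second use $\|\operatorname{tr}G_i\|_p\le C$. If the second holds and the third fails, then $v^TG_iv\le3m^{-1/4}$ at some point of a fixed $1/m$-net of the unit sphere. The net has at most $Cm^d$ points, so (15) applies.

A good block contracts, by a standard energy argument (compare Guo [7]). Put $Y_k=\sqrt{\mu_k}X_k$, $x_k=\Phi_{n_i,k}x$ and $R^2=\sum_{I_i}(Y_k^Tx_k)^2$. Since $|Y_k|\le1$,
$$|x_{n_{i+1}}|^2\le|x|^2-R^2,\qquad|x_k-x|\le(\operatorname{tr}G_i)^{1/2}R.$$
The second bound gives $(x^TG_ix)^{1/2}\le(1+\operatorname{tr}G_i)R$. Hence $\|\Phi_{n_i,n_{i+1}}\|^2\le1-m^{-1/2}/4$.

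If $[j,n)$ contains $2m$ complete blocks, its last $m$ complete blocks have indices at least $m$. When these are all $m$-good, $\|\Phi_{j,n}\|\le\Pi e^{-\sqrt m/8}$. In any event $\|\Phi_{j,n}\|\le\Pi$. The lemma follows, because $[j,n)$ contains at least $c(t_n-t_j)-2$ complete blocks. □

**Lemma 11** *In Cases I and II, $\|u_n\|_2\to0$. For power gains with $\alpha<1$, $\|u_n\|_2\asymp\rho_n$ as $n\to\infty$.*

*Proof* We have $u_n=\sum_{j<n}\bar\Phi_{j+1,n}(\sqrt{\mu_j}X_j)(\sqrt{\mu_j}e_j)$. If $n\in I_m$, Lemma 13 bounds the $L^2$ norm of the contribution of $I_i$ by $Ce^{-\lambda_*(m-i)}\sqrt{\theta_i}$. This gives the first claim.

For the second, consider the component of $u_n$ along an eigenvector of $A_*$ with eigenvalue $a$. Its variance is the integral of $|\Gamma_n|^2$ against the spectral measure of the same component of $z$, where
$$\Gamma_1=0,\qquad\Gamma_{n+1}=e^{-\mathrm i\lambda}(1-a\mu_n)\Gamma_n+\mu_n .$$
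The fixed point of the $n^{\text{th}}$ step is $\Gamma_n^*=\mu_n/(1-e^{-\mathrm i\lambda}(1-a\mu_n))$. For large $n$, uniformly in $|\lambda|\le\pi$,
$$|\Gamma_n^*|^2\asymp\frac{\mu_n^2}{\mu_n^2+\lambda^2},\qquad\frac{\Gamma_n^*}{\Gamma_{n+1}^*}=1+O(1/n).$$
So $\delta_n=\sup_\lambda|\Gamma_n/\Gamma_n^*-1|$ satisfies $\delta_{n+1}\le(1+C/n)(1-a\mu_n)\delta_n+C/n$. Since $1/n=o(\mu_n)$, we have $\delta_n\to0$. Sum over an orthonormal eigenbasis. □

**Lemma 12** *Let $X_1,\dots,X_n$ have any joint law under $P$. Let $H(Q|P)$ and each $E_Q|X_k|^2$ be finite, and let $\mathcal B\subset[M,2M]$ have measure at least $\eta M>0$. Then for $r>0$,*
$$\log\Big(\frac1{|\mathcal B|}\int_{\mathcal B}E|D_n(\mu)|^rd\mu\Big)\ge r\sum_{k\le n}E_Q\Big[\log^+(M\gamma_k|X_k|^2)-\frac{36}\eta\min(1,M\gamma_k|X_k|^2)\Big]-H(Q|P).$$

*Proof* By scaling, take $M=1$. For $a\ge0$ we have
$$\frac1{|\mathcal B|}\int_{\mathcal B}\log|1-\mu a|\,d\mu\ge\log^+a-\frac{36}\eta\min(1,a).\tag{16}$$
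Indeed, the integrand is at least $-4a$ if $a\le1/4$, and at least $\log(a/2)$ if $a\ge2$. In between, its negative part has integral at most $2/a\le8$, while the right side of (16) is at most $-8/\eta$.

Jensen's inequality gives $\log E|D_n|^r\ge rE_Q\log|D_n|-H(Q|P)$. Average over $\mathcal B$, use Jensen's inequality again, and apply (16) to each factor of $D_n$. □

## 5 MOMENT BOUNDS FOR QUADRATIC FORMS AND PRODUCTS

Under Condition 2 or 2′, the data are linear forms in independent centred variables $\zeta_j$ of variance one. These have all moments and only finitely many different laws. The first bound is a form of Whittle's inequality [15].

**Lemma 13** *Let $V=(V_i)$ and $V'=(V_i')$ be finite families of linear forms in the $\zeta_j$, and let $Z=\sum_iV_iV_i'$. For $p\ge2$,*
$$\|Z-EZ\|_p\le C_p\|Z-EZ\|_2\le C_p'\Big(\|\operatorname{Cov}V\|\sum_iE(V_i')^2\Big)^{1/2}.$$

*Proof* By approximation, assume only finitely many $\zeta_j$ occur. With $(q_{ij})$ symmetric, write
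$$Z-EZ=\sum_jq_{jj}(\zeta_j^2-1)+2\sum_{i<j}q_{ij}\zeta_i\zeta_j.$$
The two sums are orthogonal. For martingale differences, Burkholder's inequality gives $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$. Apply it once to the first sum and twice to the second. Since there are finitely many laws, $\|\zeta_j^2-1\|_p\le C_p\|\zeta_j^2-1\|_2$, and the first inequality follows.

For the second, write $V=T\zeta$ and $V'=T'\zeta$. The Hilbert–Schmidt norm of $(q_{ij})$ is at most $\|T\|\,\|T'\|_{HS}$. □

Say that a centred variable $\zeta$ has *domination constant* $K$ if $Ef(\zeta)\le Ef(KN)$ for every convex $f$, where $N$ is standard normal. We recall two standard facts (see [11, Section 4.2]).

If $|\zeta|\le b$, then $K=3b$ will do. Indeed, symmetrization compares $\zeta$ with $2b\varepsilon$ for a random sign $\varepsilon$, and $\varepsilon=\sqrt{\pi/2}\,E[N\mid\operatorname{sgn}N]$ in law. Every sub-Gaussian $\zeta$ also has a finite $K$. Its symmetrization has modulus stochastically below $a+b|N|$ for some $a,b$, and the two terms can be separated by convexity.

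**Lemma 14** *Let $Y_k=\sum_j\phi_{kj}\zeta_j$, where the $\zeta_j$ are any independent centred variables with domination constants $K_j$. Let $\tilde Y_k=\sum_j\phi_{kj}K_jN_j$, with independent standard normal $N_j$. Suppose $E\tilde Y_k^2\le Ck^{-a}$ for some $a>0$. If $q>0$ and $q\limsup_s\Delta_s(\tilde Y)^2/s<1$, then*
$$E\prod_{k\ge1}\max(1,|Y_k|)^q<\infty .$$

*Proof* The product is at most $\exp\{q\sum_k(|Y_k|-1)_+\}$, which is convex in each $\zeta_j$. By replacing the $\zeta_j$ one at a time, and passing to the limit with Fatou's lemma and Jensen's inequality, we may replace $Y$ by $\tilde Y$ in this bound.

Put $M_s=\sup_{|S|\le s}\sum_{k\in S}|\tilde Y_k|$. Then
$$\sum_k(|\tilde Y_k|-1)_+\le\sup_{s\ge0}(M_s-s),\qquad EM_s\le\frac s2+\sum_kE\big(|\tilde Y_k|-\tfrac12\big)_+\le\frac s2+C.$$
The variable $M_s$ is a supremum of centred Gaussian variables with variances at most $\Delta_s(\tilde Y)^2$. Gaussian concentration [1, Chapter 5] gives
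$$Ee^{q(M_s-EM_s)}\le\exp\{q^2\Delta_s(\tilde Y)^2/2\}.$$
The required expectation is therefore at most
$$e^{qC}\sum_{s\ge0}\exp\Big\{-\frac q2\big(s-q\Delta_s(\tilde Y)^2\big)\Big\}<\infty.\qquad\square$$
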